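# Learning Attacker Utility Slopes in Random-Utility Security Games from Θ(√n) Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Three defender strategies reveal an attacker's linear utilities if the attacker is known to follow a logit or nested-logit model. We determine, up to a constant factor, how many strategies are needed when the noise in the attacker's utilities is unknown and arbitrarily correlated across the $n$ targets. Only the slopes of the utilities, up to a common scale, can then be learned. We assume that the response is smooth and has a nondegenerate substitution matrix at one interior strategy. For every such attacker, $O(\sqrt n)$ random strategies, fixed in advance, suffice. The number of observed attacks is polynomial in $n$, the inverse accuracy and the regularity bound, but the estimator is not polynomial-time. For almost every attacker, $\sqrt{2n}+3$ strategies and a singular value decomposition give a consistent estimator. Conversely, reaching every accuracy with a fixed number of strategies requires $(1-o(1))\sqrt{2n}$ of them, even if they are chosen adaptively.

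## 1 Learning Payoffs Without a Noise Model

In a Stackelberg security game, a defender commits to coverage probabilities on $n$ targets and an attacker then picks a target. Attacks can be recorded for as long as a strategy stays in place, but each new strategy must be deployed until the attacker has adapted to it. The number of distinct strategies is therefore the scarce resource in learning what the attacker wants.

Haghtalab et al. [5] showed that three strategies suffice for a logit attacker with linear utilities. Ling and Oh [10] objected that logit noise is independent across targets, and extended the result to nested logit with known nests. Both arguments use closed-form ratios of attack probabilities, so both require the defender to know the form of the noise. Pursuing the objection leads to the question studied here: how many strategies are needed if *no* form is assumed?

Econometrics shows that utilities can be identified without knowing the noise [1, 8, 11]. In particular, Allen and Rehbeck [1] identify them from the symmetry of the cross-derivatives of demand, an idea that we also use. Those results let the covariates vary in all directions, and measuring the derivatives takes $n+1$ strategies. Designs with logarithmically many experiments are known under structural assumptions, such as a sparse elasticity matrix [9] or nested logit with removable alternatives [14]. We know of no sublinear bound for general noise.

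Locally, playing a strategy multiplies an unknown matrix by a vector. A Laplacian can be approximated from polylogarithmically many adaptive products [7]. Our products are not adaptive, our matrix is a Laplacian times an unknown diagonal matrix, and its transpose is unavailable. For general matrices, losing the transpose raises the cost of solving a linear system to $\Omega(n)$ products [3].

We make two contributions. First, we show that $O(\sqrt n)$ non-adaptive strategies and polynomially many attacks suffice for every attacker that is regular in the sense of Section 2. The square root appears because each *pair* of strategies gives a linear equation in the slopes. These equations can be highly redundant, and they are so for logit attackers. The main step is to prove that redundancy forces a second kind of structure, which can also be learned. Second, we prove a matching lower bound, whose constant $\sqrt2$ is sharp for generic attackers.

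## 2 Random utility models

Under coverage $x\in[0,1]^n$, target $t$ has utility $u_t(x_t)=w_tx_t+c_t$. The attacker draws a noise vector $\xi$ from an unknown joint density, which does not depend on $x$, and attacks the target maximizing $u_t+\xi_t$. Successive attacks are independent. Write $Q(u)$ for the vector of attack probabilities and $D(x)=Q(u(x))$.

The intercepts $c_t$ can be absorbed into $\xi$, and rescaling $u$ and $\xi$ together changes nothing. Accordingly, we call $\hat w$ **$\epsilon$-accurate** if, for some $\lambda>0$,
$$|\hat w_t-\lambda w_t|\le\epsilon\lambda|w_t|\qquad\text{for all }t .$$
Such an estimate gives all the functions $u_t(\cdot)-u_t(0)$ uniformly, in a common unit.

The map $Q$ is the gradient of the convex function $\mathbb E[\max_t(u_t+\xi_t)-\max_t\xi_t]$ (see [12]), and it is unchanged by adding a constant to all utilities. Fix a base strategy $x^0$ and suppose $Q$ is differentiable at $u(x^0)$. Its Jacobian $L$, the *substitution matrix*, is then symmetric and positive semidefinite, with $L\mathbf 1=0$. The Jacobian of $D$ is
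$$J=LW,\qquad W=\operatorname{diag}(w).$$

We call the attacker **$\kappa$-regular at $x^0$** if:

1. $1\le|w_t|\le\kappa$ for all $t$. The signs are arbitrary, and the lower bound is a choice of unit.
2. The eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $[1/\kappa,\kappa]$.
3. Whenever $|v|\le1/\kappa$, the strategy $x^0+v$ is feasible and $|D(x^0+v)-D(x^0)-Jv|\le\kappa|v|^2$.

The lower bound in condition 2 excludes groups of targets between which the attacker never substitutes. The slopes in two such groups could not be compared.

For example, take a nested logit with rationality parameters in $[1,\gamma]$ and attack probabilities at least $\rho$. Its off-diagonal entries satisfy $L_{st}\le-D_sD_t$, and the eigenvalues in condition 2 lie in $[\rho,\gamma]$. Thus $\kappa$ plays the role that $1/\rho$ plays in [5, 10].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\sigma_j$ is the $j$-th largest singular value, taken to be zero beyond the rank. We write $B_N$ for the rows of $B$ indexed by $N$, $\omega^{-1}$ for the entrywise reciprocal of a vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

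## 3 Learning Attacker Utilities Under Unknown Noise

**Theorem 1.** *Given $n\ge2$, $x^0$, $\kappa$ and $\epsilon,\delta\in(0,1)$, the defender can draw at most $1800\lceil\sqrt n\rceil+1$ strategies at random, before seeing any attack, with the following guarantee. For every attacker that is $\kappa$-regular at $x^0$, observing $m=(n\kappa/\epsilon\delta)^{O(1)}$ attacks under each strategy yields an $\epsilon$-accurate estimate with probability at least $1-\delta$.*

The probability is over both the strategies and the attacks. This section describes the estimator, and Section 6.1 proves the theorem.

Enlarge $\kappa$ so that $\kappa\ge\max(n,1/\epsilon,1/\delta,10^8)$. For a sufficiently large absolute constant $C_0$, put
$$r=\lceil\sqrt n\rceil,\quad k=300r,\quad \theta=\kappa^{-C_0},\quad \alpha=\theta^8,\quad\tau=\theta^{33},\quad h=\theta^{39},\quad m=\lceil\theta^{-157}\rceil .$$

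Draw independent $n\times k$ standard Gaussian matrices $X_1,\dots,X_6$. Play $x^0$, and play $x^0+hg$ for every column $g$. Let $Y_i$ have columns $(\hat D(x^0+hg)-\hat D(x^0))/h$, where $g$ ranges over the columns of $X_i$ and $\hat D$ denotes empirical frequencies. Then $Y_i$ estimates $JX_i$. In the unlikely event that $\|X_i\|>\kappa^2$, skip that block and set $Y_i=0$.

### 3.1 Equations from pairs of strategies

For a candidate slope vector $\omega$, define
$$A(\omega)=\operatorname{diag}(\omega)J-J^\top\operatorname{diag}(\omega).$$
This is linear in $\omega$, and $A(w)=0$. Conversely, let $z_t=\omega_t/w_t$. Then $W^{-1}A(\omega)w^{-1}=-Lz$, so
$$|\Pi z|\le\kappa\sqrt n\,\|A(\omega)\|.\tag{1}$$
It therefore suffices to find a candidate with $A(\omega)$ small and entries bounded away from zero.

The defender cannot evaluate $A(\omega)$, but can compute
$$S_{ij}(\omega)=X_i^\top\operatorname{diag}(\omega)Y_j-Y_i^\top\operatorname{diag}(\omega)X_j\ \approx\ X_i^\top A(\omega)X_j .$$
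The first step keeps the compact, convex, centrally symmetric set
$$\mathcal W=\{\omega\in[-2\kappa,2\kappa]^n:\ \|S_{12}(\omega)\|\le\theta^{37}\}.\tag{2}$$

Although (2) contains $k^2>n$ equations, it need not determine $w$. For a logit attacker, $L=\operatorname{diag}(p)-pp^\top$ with $p=D(x^0)$. Hence $X_1^\top A(\omega)X_2=0$ as soon as $X_i^\top\operatorname{diag}(\omega)p=0$ for $i=1,2$, which is only $2k$ conditions. With $\eta$ nests there are likewise at most $2k\eta$ conditions.

### 3.2 Splitting the targets

The second step looks for a reason why $\mathcal W$ is large. A **split** is a triple $(T,N,E)$ such that:

- $T\subseteq[n]$ has at most $6r$ elements, and $N$ is a proper subset of $[n]$.
- $E\in\mathbb R^{N\times n}$ has at most $5r$ nonzero entries in each row. Its entries are integer multiples of $\alpha$, of magnitude at most $\kappa^3$.
- The coordinates in $T$ control those outside $N$:
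$$\omega\in\mathcal W,\ \ \max_{t\in T}|\omega_t|\le\tau\quad\Longrightarrow\quad\max_{s\notin N}|\omega_s|\le\alpha.\tag{3}$$
- The rows of $J$ in $N$ look sparse plus low-rank:
$$\sigma_{2r+1}\big((Y_3)_N-EX_3\big)\le\theta^7.\tag{4}$$

These conditions depend only on the data, and there are finitely many triples. The defender takes the first split in a fixed ordering.

Sparse-plus-low-rank structure is usually a modelling assumption [2]. Here Lemma 7 proves that a split exists, with high probability, for every regular attacker. For logit, one can take $E$ to be the diagonal matrix $\operatorname{diag}(p)W$, rounded and with one row removed.

### 3.3 The remaining candidates

Moving coverage in the direction $w^{-1}$ changes all utilities equally, so $Jw^{-1}=0$. Hence $Ew^{-1}$ lies in the range of the nearly low-rank matrix $J_N-E$, and the fourth block estimates this range. Let $\mathcal C$ consist of those $\omega\in\frac12\mathcal W$ with all $|\omega_t|\ge1$ for which
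$$\big|E\omega^{-1}+\big((Y_4)_N-EX_4\big)y\big|\le\theta^4\quad\text{for some }y\text{ with }|y|\le\kappa^3.\tag{5}$$
Lemma 9 shows that this compact set contains $w$ and has only $O(r)$ degrees of freedom.

Finally, let $\hat w$ minimize $\|S_{56}(\omega)\|$ over $\mathcal C$. Reverse its sign if the first diagonal entry of $X_1^\top\operatorname{diag}(\hat w)Y_1$ is negative. If there is no split, or $\mathcal C$ is empty, the output is arbitrary.

## 4 The number of strategies required

The order $\sqrt n$ cannot be improved.

**Theorem 2.** *For each $\phi\in(0,1)$ there is a constant $C$ such that the following holds for all large $n$. Let all of $[0,1]^n$ be feasible. Consider a randomized learner that plays at most $\sqrt{2(1-\phi)n}$ distinct strategies, chosen in $R$ adaptive rounds, and observes any bounded number of attacks. If it is $\epsilon$-accurate with probability at least $1/2$ for every attacker that is $12n$-regular at $\frac12\mathbf 1$, then*
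$$\epsilon\ge n^{-C\min(R,\sqrt n)}.$$

Thus non-adaptive learners need $\Omega(\sqrt n)$ strategies at a fixed inverse-polynomial accuracy. Any learner whose number of strategies does not depend on $\epsilon$, as in [5, 10], needs $(1-o(1))\sqrt{2n}$. For generic attackers, the equations of Section 3.1 alone attain this constant.

**Proposition 3.** *Let $n\ge4$, let $k$ be the least integer with $\binom k2\ge n-1$, and let $w$ have nonzero entries. For almost every symmetric $L$ with $L\mathbf 1=0$ and almost every $X\in\mathbb R^{n\times k}$, the solutions of $X^\top A(\omega)X=0$ are exactly the multiples of $w$.*

For a regular attacker with such an $L$, play $x^0$ and the points $x^0+hg$ for the columns $g$ of $X$. These are at most $\sqrt{2n}+3$ strategies. As $h\to0$ and $mh^2\to\infty$, the estimated linear system converges in probability to the true one. Its least right singular vector then converges, up to sign, to $w/|w|$.

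Randomizing the strategies is essential in Theorem 1.

**Proposition 4.** *For any fixed list of at most $n-2$ strategies in $[0,1]^n$, there are two attackers, both $12n$-regular at $\frac12\mathbf 1$, whose slopes are not proportional and whose responses agree on the whole list.*

## 5 Discussion

Dropping the noise model raises the number of strategies from three to $\Theta(\sqrt n)$. Even with that many, the data can be exactly consistent with wrong slopes, as Proposition 4 shows. Those competing explanations depend on the strategies that were drawn, whereas the true attacker does not. The estimator separates the two by testing, on fresh blocks, structure that it inferred from earlier ones.

Theorem 1 is a statement about information. Its constants and the degree of its polynomial are large, and its estimator uses exhaustive search. We do not know whether a polynomial-time estimator achieves $O(\sqrt n)$ for every regular attacker. Proposition 3 is computationally efficient, but it gives no uniform sample bound.

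We learn the slopes but not the noise, so we cannot predict the response far from $x^0$. Condition 3 also requires some slack in the defender's resources. Finally, Theorem 2 leaves open whether fewer strategies suffice at constant accuracy.

## 6 Appendix

### 6.1 Convergence of the estimator

Write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute constant $c$ that does not depend on $C_0$. We use this notation finitely many times, and choose $C_0$ so that every such factor is at most $\theta^{-1/10}$. In particular, $a\lesssim\theta^{j+1}$ is incompatible with $a\gtrsim\theta^j$. Note that $\|J\|\le\kappa^2$.

We have $\mathbb E\|X_i\|_F^2\le600\kappa^{3/2}$ and $\mathbb E|\hat D-D|^2\le1/m$. By Markov's inequality, except with probability $\kappa^{-2}$, every $X_i$ has norm at most $\kappa^2$ and every empirical frequency vector has error at most $\theta^{78}$. Condition 3 then bounds the error in each column of $Y_i$ by $\kappa^5h+2\theta^{78}/h\lesssim\theta^{39}$. Hence
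$$\|X_i\|\le\kappa^2,\qquad\|Y_i-JX_i\|\le\theta^{38},\qquad\|S_{ij}(\omega)-X_i^\top A(\omega)X_j\|\lesssim\theta^{38}\tag{6}$$
for all $\omega\in[-2\kappa,2\kappa]^n$.

Each lemma below is asserted on the event that (6) and the preceding lemmas hold. "With high probability" means that we discard a further event of probability at most $\kappa^{-2}$. Gaussian probabilities are always computed without conditioning on (6).

We use the maximal-volume principle (see [13]). A matrix of rank $q$ has $q$ rows that generate every row with coefficients in $[-1,1]$: choose $q$ rows spanning the largest volume and apply Cramer's rule. Now let $B$ have at most $n$ rows and $\sigma_p(B)>0$. Applying the principle to $BV$, where $V$ holds the top $p$ right singular vectors, gives a set $P$ of $p$ rows with
$$\sigma_p(B_P)\ge\sigma_p(B)/n.\tag{7}$$

**Lemma 5.** *Let $0\le q<p\le3r$, let $B$ be a fixed matrix with $n$ columns and $\sigma_p(B)>0$, and let $X$ be an $n\times k$ standard Gaussian matrix. For $\mu>0$,*
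$$\mathbb P[\sigma_{q+1}(BX)\le\mu\,\sigma_p(B)]\le(2p\mu)^{(p-q)(k-q)}.$$
*For $\mu=\theta$, this is at most $\theta^{250r(p-q)}$.*

*Proof.* With $V$ as above, $G=V^\top X$ is a $p\times k$ standard Gaussian matrix, and $\sigma_{q+1}(BX)\ge\sigma_p(B)\sigma_{q+1}(G)$. Suppose $\sigma_{q+1}(G)\le\mu$. Apply the maximal-volume principle to the best rank-$q$ approximation of $G$. It gives $q$ rows of $G$ whose span is within $(q+1)\mu\le p\mu$ of every other row. For a fixed choice of these rows, the other $p-q$ rows satisfy this independently, each with probability at most $(p\mu)^{k-q}$. There are at most $2^p$ choices, and $p\le(p-q)(k-q)$. The last claim uses $2p\theta\le\theta^{0.9}$ and $k-q\ge297r$. □

The first two blocks force every surviving candidate to be wrong only in a low-rank way.

**Lemma 6.** *We have $w\in\frac12\mathcal W$. With high probability, $\sigma_{2r}(A(\omega))\le\theta^{34}$ for every $\omega\in\mathcal W$.*

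*Proof.* The first claim follows from $A(2w)=0$ and (6).

Take a grid of spacing $\theta^{37}$ in $[-2\kappa,2\kappa]^n$, with at most $\theta^{-38n}$ points. Consider a grid point whose matrix $A$ has $\sigma_{2r}(A)\ge\theta^{34}/2$. Apply Lemma 5 to $A$ and $X_2$ with $(p,q)=(2r,r)$. Then apply it to $(AX_2)^\top$ and $X_1$ with $(p,q)=(r,0)$. This gives $\|X_1^\top AX_2\|\ge\theta^{36}/2$, except with probability $2\theta^{250r^2}$. Since $r^2\ge n$, the bound holds at all such grid points with high probability.

If some $\omega\in\mathcal W$ had $\sigma_{2r}(A(\omega))>\theta^{34}$, its nearest grid point would be of this kind. But by (2) and (6), that point has $\|X_1^\top AX_2\|\lesssim\theta^{37}$, a contradiction. □

The next lemma is the main step. Its first part is a quantitative version of Flanders' argument for spaces of low-rank matrices [4].

**Lemma 7.** *A split exists.*

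*Proof.* **A common pivot.** Maximize
$$|\det A(\omega)_{P,P'}|\,/\,\tau^{|P|}$$
over $\omega\in\mathcal W$ and index sets with $|P|=|P'|$. The empty determinant is 1. Let $(\omega^\circ,P,P')$ be a maximizer, and put $A^\circ=A(\omega^\circ)$ and $M=A^\circ_{P,P'}$. For every $\omega\in\mathcal W$ and every integer $j$, the minors of $A(\omega)$ of order $|P|+j$ have magnitude at most $\tau^j|\det M|$.

If $P$ is nonempty, taking $j=-1$ bounds the entries of $M^{-1}$ by $1/\tau$. Then $\sigma_{|P|}(A^\circ)\ge\tau/n>\theta^{34}$. So in all cases Lemma 6 gives $|P|<2r$.

Let $a_s$ be $e_s$ minus the vector $(A^\circ_{s,P'}M^{-1})^\top$ placed on the coordinates $P$. Let $b_t$ be $e_t$ minus the vector $M^{-1}A^\circ_{P,t}$ placed on the coordinates $P'$. By Cramer's rule and the case $j=0$, all their entries lie in $[-1,1]$. Put $T_0=P\cup P'$. We claim that
$$|a_s^\top A(\omega)b_t|\le5n^2\tau\qquad(\omega\in\mathcal W,\ \ s,t\notin T_0).\tag{8}$$

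Consider the segment $\omega^\circ+y(\omega-\omega^\circ)$, $y\in[0,1]$, which lies in $\mathcal W$. Let $g(y)$ be the minor on $P\times P'$, and let $f(y)$ be that minor bordered by row $s$ and column $t$. These are polynomials of degree at most $n$, bounded on $[0,1]$ by $|g(0)|$ and $\tau|g(0)|$ respectively. The Markov brothers' inequality says that the derivative of such a polynomial is bounded on $[0,1]$ by $2n^2$ times its maximum magnitude. Hence
$$|(f/g)(0)|\le\tau,\qquad|(f/g)'(0)|\le4n^2\tau.$$
The ratio $f/g$ is the Schur complement $A_{st}-A_{s,P'}A_{P,P'}^{-1}A_{P,t}$. Its value at 0 is $a_s^\top A^\circ b_t$, and its derivative there is $a_s^\top(A(\omega)-A^\circ)b_t$. Adding the two proves (8).

**Relations between two coordinates.** Define $U_{st}=(Jb_t)_s$ and $F_{st}=(Ja_s)_t$. These have magnitude at most $\kappa^3$. Moreover
$$J-U=J_{[n],P'}\,M^{-1}A^\circ_{P,[n]}$$
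has rank less than $2r$.

Let $\mathcal W_0$ consist of the $\omega\in\mathcal W$ with $|\omega_t|\le\tau$ on $T_0$. For such $\omega$ and $s,t\notin T_0$, the vector $\operatorname{diag}(\omega)a_s$ is within $\sqrt n\,\tau$ of $\omega_se_s$, and similarly for $b_t$. So (8) gives
$$|\omega_sU_{st}-\omega_tF_{st}|\lesssim\tau\qquad(\omega\in\mathcal W_0,\ \ s,t\notin T_0).\tag{9}$$

**Heavy rows.** For $s\notin T_0$, let $\Gamma(s)=\{t\notin T_0:|U_{st}|\ge\alpha\}$. Call $s$ *heavy* if $|\Gamma(s)|>r$. Call it *live* if some $\omega\in\mathcal W_0$ has $|\omega_s|\ge\alpha$. For any such $\omega$ and any $t\in\Gamma(s)$, (9) gives $|\omega_tF_{st}|\ge\alpha^2/2$, and therefore
$$|\omega_t|\gtrsim\alpha^2,\qquad|F_{st}|\gtrsim\alpha^2.\tag{10}$$

Choose a maximal family $T_1$ of live heavy rows whose sets $\Gamma(s)$ are pairwise disjoint. Then $|T_1|\le n/r\le r$. Let $T=T_0\cup T_1\cup\{1\}$, so that $|T|\le6r$. Let $N$ consist of the rows outside $T$ that are not heavy.

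To prove (3), suppose $\omega\in\mathcal W$ has magnitude at most $\tau$ on $T$, and $|\omega_s|>\alpha$ for some $s\notin N$. Then $s\notin T$, so $s$ is heavy and live. By maximality, there are $s'\in T_1$ and $t\in\Gamma(s)\cap\Gamma(s')$. Applying (10) to $s$ and to $s'$ gives $|\omega_tF_{s't}|\gtrsim\alpha^4=\theta^{32}$. But $|\omega_{s'}|\le\tau$, so (9) gives $|\omega_tF_{s't}|\lesssim\tau=\theta^{33}$. This is a contradiction.

**The other rows.** Obtain $E$ by rounding the entries of $U_N$ toward zero to multiples of $\alpha$. Row $s$ of $E$ is supported in $\Gamma(s)\cup T_0$, which has at most $5r$ elements. The matrix $J_N-E$ is within $n\alpha$ of a matrix of rank less than $2r$. By (6), the left side of (4) is $\lesssim\theta^8$, so (4) holds. □

The defender may select a different split from the one just constructed. Any split will do.

**Lemma 8.** *With high probability, every split satisfies $\sigma_{3r}(J_N-E)\le\theta^5$.*

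*Proof.* Consider all matrices $J_P-E'$, where $|P|=3r$ and $E'$ meets the sparsity and entry restrictions of a split. Each is specified by $P$ and at most $15r^2$ positions and values, and each value has $\lesssim\theta^{-8}$ possibilities. So there are at most $\theta^{-135r^2}$ such matrices. By Lemma 5 with $(p,q)=(3r,2r)$, with high probability they all satisfy
$$\sigma_{2r+1}\big((J_P-E')X_3\big)\ge\theta\,\sigma_{3r}(J_P-E').$$
If $\sigma_{3r}(J_N-E)>\theta^5$, then (7) gives $\sigma_{2r+1}((J_N-E)X_3)\ge\theta^6/n$. This contradicts (4) and (6). □

**Lemma 9.** *With high probability, $w\in\mathcal C$. Moreover, $\mathcal C$ can be partitioned into at most $\theta^{-219r}$ sets of diameter $\lesssim\theta^4$, in a way that does not depend on $X_5$ or $X_6$.*

*Proof.* Let $B=J_N-E$ for the selected split. It is independent of $X_4$. Let $V$ hold $p=\min(3r,n)$ top right singular vectors of $B$, so that $\|B(I-VV^\top)\|\le\theta^5$.

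By Lemma 5 with $q=p-1$, we have $\sigma_p(V^\top X_4)\ge\kappa^{-2}$ with high probability. Hence some $y$ with $|y|\le\kappa^3$ solves $V^\top X_4y=V^\top w^{-1}$. Since $Jw^{-1}=0$,
$$|Ew^{-1}+BX_4y|=|B(X_4y-w^{-1})|\lesssim\theta^5 .$$
Together with (6), this shows that $w$ satisfies (5). So $w\in\mathcal C$.

Now take any $\omega\in\mathcal C$, with its vector $y$. By (5) and (6), the vector $J_N\omega^{-1}=E\omega^{-1}+B\omega^{-1}$ is within $\lesssim\theta^4$ of $B(\omega^{-1}-X_4y)$. It is therefore within $\lesssim\theta^4$ of the range of $BV$, which has dimension at most $3r$.

Label $\omega$ by two grid cells. The first, of side $\tau$, contains $(\omega_t)_{t\in T}$. The second, of side $\theta^4$, contains the projection of $J_N\omega^{-1}$ onto the range of $BV$. There are at most $\theta^{-34\cdot6r}\,\theta^{-5\cdot3r}=\theta^{-219r}$ labels.

Let $\omega$ and $\omega'$ have the same label, and put $v=\omega^{-1}-\omega'^{-1}$. Then $|J_Nv|\lesssim\theta^4$. Also $\omega-\omega'\in\mathcal W$, so (3) gives $|v_s|\le|\omega_s-\omega'_s|\le\alpha$ for $s\notin N$. It follows that
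$$|L_{N,N}(Wv)_N|\lesssim\theta^4 .$$
Any vector $f$ supported on the proper subset $N$ has $|\Pi f|^2\ge|f|^2/n$. So the eigenvalues of $L_{N,N}$ are at least $1/(n\kappa)$. Thus $|v|\lesssim\theta^4$, and $|\omega-\omega'|\le\kappa^2|v|\lesssim\theta^4$. □

*Proof of Theorem 1.* Pick a representative of each set in Lemma 9, independently of $X_5$ and $X_6$. Apply Lemma 5 twice with $(p,q)=(1,0)$. Except with probability $2\theta^{250r-219r}$, every representative $\omega$ satisfies
$$\|X_5^\top A(\omega)X_6\|\ge\theta^2\|A(\omega)\|.$$

Since $w\in\mathcal C$, the minimizer has $\|S_{56}(\hat w)\|\le\|S_{56}(w)\|\lesssim\theta^{38}$. Its representative $\omega$ therefore has $\|X_5^\top A(\omega)X_6\|\lesssim\theta^4$. Hence $\|A(\omega)\|\lesssim\theta^2$, and so $\|A(\hat w)\|\lesssim\theta^2$.

By (1), the ratios $z_t=\hat w_t/w_t$ are within $\lesssim\theta^2$ of their mean $\lambda$. Since $|z_t|\ge1/\kappa$, we get $|\lambda|\ge1/(2\kappa)$ and $|z_t/\lambda-1|\le\theta\le\epsilon$.

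It remains to check the sign. Let $g$ be the first column of $X_1$. The entry inspected by the defender is within $\lesssim\theta^2$ of $\lambda(Wg)^\top L(Wg)$. With high probability,
$$(Wg)^\top L(Wg)\ge\frac{(w_1g_1-w_2g_2)^2}{2\kappa}\ge\kappa^{-5}.$$
The entry then has the sign of $\lambda$, so the output has a positive scale. The discarded events have total probability at most $6\kappa^{-2}\le\delta$. □

### 6.2 Generic attackers

*Proof of Proposition 3.* Let $x_t$ and $y_t$ be the rows of $X$ and $Y=LWX$. The system reads $\sum_t\omega_t\,x_t\wedge y_t=0$, where $x\wedge y=xy^\top-yx^\top$. Replacing $X$ by $WX$ reduces to the case $w=\mathbf 1$. The vector $\mathbf 1$ is always a solution, and the minors of the system are polynomials in $(L,X)$. So it suffices to give one example of rank $n-1$.

We have $1\le n-k\le\binom{k-1}2$. Choose a set $\mathcal P$ of $n-k$ pairs $(i,j)$ in $[k]$ with $j\ge i+2$, and index the targets by $[k]\cup\mathcal P$. With $e_0=e_{k+1}=0$, set
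$$x_{(i,j)}=2e_i,\quad y_{(i,j)}=e_j,\qquad x_i=e_i,\quad y_i=e_{i-1}+e_{i+1}-2\sum_{j:(i,j)\in\mathcal P}e_j+d_ie_i .$$
Choose the numbers $d_i$ so that $\sum_ty_t=0$.

The coefficient of $e_i\wedge e_{i+1}$ in the system is $\omega_i-\omega_{i+1}$. For $(i,j)\in\mathcal P$, the coefficient of $e_i\wedge e_j$ is $2(\omega_{(i,j)}-\omega_i)$. All other coefficients vanish, so the solutions are exactly the constant vectors.

Finally, $\tilde X=[X,\mathbf 1]$ has full column rank, and $\tilde X^\top[Y,0]$ is symmetric. Hence some symmetric $L$ satisfies $L\tilde X=[Y,0]$, as required. □

### 6.3 Lower bounds

We identify operators on $\mathbf 1^\perp$ with matrices having zero row and column sums.

**Lemma 10.** *Let $w\in[1,2]^n$, and let $B$ be a symmetric operator on $\mathbf 1^\perp$ with $\|B-I\|\le1/(2n)$. There is an attacker with slopes $w$, which is $12n$-regular at $\frac12\mathbf 1$, such that on $[0,1]^n$,*
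$$D(x)=\tfrac1n\mathbf 1+\tfrac1{6n}B\,\Pi Wx\ \ge\ \tfrac1{2n}\mathbf 1.\tag{11}$$

*Proof.* Put $L=B/(6n)$ and $a_{st}=-\binom n2L_{st}$. The off-diagonal entries of $B$ lie in $[-\frac3{2n},-\frac1{2n}]$, so $0<a_{st}\le1/8$.

To draw $\xi$, pick a pair $s<t$ uniformly. Independently, let $\xi_t$ be uniform on $[0,1]$, and let $\xi_s-\xi_t$ have an even density that equals $a_{st}$ on $[-2,2]$. Let the other coordinates be independent and uniform on $[-11,-10]$.

With $u=Wx$, only $s$ or $t$ can win, and $s$ wins with probability $\frac12+a_{st}(u_s-u_t)\in[\frac14,\frac34]$. Averaging over pairs gives (11). The response is affine and the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $[\frac1{12n},1]$, so the attacker is $12n$-regular. □

We next change $w$ without changing the data. Let $X$ have orthonormal columns. Let $d(w,X)$ be the sine of the angle between $w^{-1}$ and their span, with $d=1$ when there are no columns. Put $V_w=\Pi WX$. For $w\in[1,2]^n$ and a unit vector $y$,
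$$|V_wy|=\min_c|WXy-c\mathbf 1|\ge\min_c|Xy-cw^{-1}|\ge d(w,X).$$

Suppose that $d(w,X)>0$ and $BV_w=Y$. Let $\Delta\in\mathbb R^n$ be such that $X^\top\operatorname{diag}(\Delta)Y$ is symmetric and $|\Delta|<d(w,X)$. Writing $V_w^+$ for the pseudoinverse, define
$$M=I+(V_{w+\Delta}-V_w)V_w^+,\qquad\Sigma=(M-I)^\top YV_w^+,\qquad B'=M^{-\top}(B+\Sigma)M^{-1}.\tag{12}$$
Then $\|M-I\|\le|\Delta|/d(w,X)$ and $\|\Sigma\|\le\|M-I\|\,\|B\|$. The matrix $\Sigma=(V_w^+)^\top X^\top\operatorname{diag}(\Delta)YV_w^+$ is symmetric. Since $MV_w=V_{w+\Delta}$ and $(B+\Sigma)V_w=M^\top Y$, we obtain
$$B'V_{w+\Delta}=Y .$$

*Proof of Proposition 4.* Let the columns of $X$ be an orthonormal basis for the span of the list. Choose $w\in(1,2)^n$ with $d(w,X)>0$, and take $B=I$. Then $X^\top\operatorname{diag}(\Delta)V_w$ is symmetric whenever $X^\top\Delta=0$. These $\Delta$ form a space of dimension at least two, so we may choose a small one that is not parallel to $w$. The operator $B'$ in (12) is symmetric and close to $I$. Apply Lemma 10 to $(w,B)$ and $(w+\Delta,B')$. □

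*Proof of Theorem 2.* Let $k=\lfloor\sqrt{2(1-\phi)n}\rfloor$, $\ell=\lceil\phi n\rceil$ and $a=2(k+1)/\ell$. For large $n$ we have $a\le1$. We may assume $\epsilon\le1/2$.

**A random attacker.** Draw independently
$$w\sim\mathcal N(\tfrac32\mathbf 1,\,n^{-2}I),\qquad B=I+n^{-3}\Psi+\zeta\,\Xi .$$
Here $\Psi$ and $\Xi$ are standard Gaussians, for the Frobenius inner product, in the spaces of symmetric and skew-symmetric operators on $\mathbf 1^\perp$. Call $(w,B)$ *typical* if $|w-\frac32\mathbf 1|\le\frac14$ and $\|\Psi\|_F,\|\Xi\|_F\le n$. This has probability $1-o(1)$.

For $\zeta=0$, Lemma 10 applies to every typical pair. For small $\zeta>0$, the formula for $D$ in (11) still defines a probability vector, and it converges uniformly as $\zeta\to0$. The learner sees a bounded number of attacks. So we can fix $\zeta\in(0,n^{-2}]$ for which it is $\epsilon$-accurate with probability at least $0.4$ on every typical pair. The skew part serves only to give $(w,B)$ a density $f$.

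Give the learner the exact answer $B\Pi Wx$ to each query $x$, from which it can simulate attacks. Fix its random choices so that it succeeds with probability at least $0.4-o(1)$ under $f$. We may orthonormalize its queries and drop rounds with no new query, so that $R\le k$. Append $\hat w^{-1}$ as a query in round $R+1$. (An output with a zero entry is not accurate and can be replaced arbitrarily.) Let $X^{(j)}$ hold the queries of the first $j$ rounds.

**One round.** Let $0<d\le1$, $b=n^{-7}d$ and $d'=b^{1+a}$. We claim that
$$\mathbb P\big[\text{typical},\ d(w,X^{(j)})\ge d,\ d(w,X^{(j+1)})<d'\big]\le2(48n^{-3/2})^\ell.\tag{13}$$

Condition on $X=X^{(j)}$ and its answers $Y$, which determine $X^{(j+1)}$. Each query is a function of earlier answers, so the posterior is the same as if $X$ had been fixed. The posterior density of $w$ is thus
$$\pi(w)\ \propto\ \det(V_w^\top V_w)^{-(n-1)/2}\int_{\{B:\,BV_w=Y\}}f(w,B)\,dB .$$
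By induction on rounds, $w^{-1}$ almost surely avoids the span of the queries, so $V_w$ has full column rank. Let $\pi_0\le\pi$ be the contribution of typical pairs with $d(w,X)\ge d$.

Symmetry of $X^\top\operatorname{diag}(\Delta)Y$ imposes at most $\binom k2$ linear conditions on $\Delta$. Fix an $\ell$-dimensional subspace of solutions, and let $\Delta$ be uniform in its ball of radius $n^{-5}d=n^2b$.

When $\pi_0(w)>0$, the map $B\mapsto B'$ in (12) is an affine bijection between the domains of integration for $w$ and $w+\Delta$, and $\|M-I\|\le n^{-5}$. It changes the volume element and the determinant factor by factors $\exp(O(n^{-3}))$.

At a typical pair, the symmetric part of $B$ moves by $O(n^{-5})$ in operator norm, so $\|\Psi\|_F^2$ changes by $O(n^{-1/2})$. Because $\Sigma$ is symmetric, $\Xi$ becomes $M^{-\top}\Xi M^{-1}$, so $\|\Xi\|_F^2$ changes by $O(n^{-3})$ regardless of $\zeta$. The log-density of $w$ changes by $O(n^{-3})$. Therefore $\pi(w+\Delta)\ge\pi_0(w)/2$ for large $n$.

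Let $\mathcal B=\{w\in[1,2]^n:d(w,X^{(j+1)})<d'\}$. Averaging over $\Delta$ gives
$$\int_{\mathcal B}\pi_0\le2\sup_{w'}\mathbb P_\Delta[w'-\Delta\in\mathcal B].$$
For $w\in\mathcal B$, the vector $w^{-1}$ lies within $\sqrt n\,d'$ of a ball of radius $\sqrt n$ and dimension at most $k+1$. Inversion is 4-Lipschitz on $[\frac12,1]$. Hence $\mathcal B$ is covered by $(3/d')^{k+1}$ sets of diameter at most $16\sqrt n\,d'$, and
$$\int_{\mathcal B}\pi_0\le2\Big(\frac3{d'}\Big)^{k+1}\Big(\frac{16\sqrt n\,d'}{n^2b}\Big)^{\ell}=2\cdot3^{k+1}(16n^{-3/2})^\ell\,b^{(1-a)(k+1)} .$$
This proves (13).

**All rounds.** Set $d_0=1$ and $d_{j+1}=(n^{-7}d_j)^{1+a}$. Summing (13) over the rounds shows that $d(w,X^{(R+1)})\ge d_{R+1}$ with probability $1-o(1)$. For large $n$ we have $a(R+1)\le2(k+1)^2/\ell\le4/\phi$, so
$$\log(1/d_{R+1})\le7(R+1)(1+a)^{R+1}\log n\le14e^{4/\phi}R\log n .$$
An $\epsilon$-accurate output has $d(w,X^{(R+1)})\le2\epsilon$, and such an output occurs with probability at least $0.4-o(1)$. Hence $2\epsilon\ge d_{R+1}$. Since $R\le k\le\sqrt{2n}$, the theorem follows. □
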